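# Which Half-Lines Does a Borel Convex Set Contain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a Borel, or more generally analytic, convex subset of a separable completely metrizable real vector space, and assume that the affine hull of $C$ is closed. We prove that the algebraic closure of $C$ equals its topological closure, and that $C$ contains a half-line in every recession direction of its closure. No interior point of any kind is required. We then solve, for Borel sets, the inverse problem of Ernst and Volle. In such a space, a convex cone is the infinity cone of a Borel convex set if and only if it is closed, or it is analytic and spans a subspace of infinite codimension. We also solve this problem in non-separable Banach spaces with a fundamental biorthogonal system, where the answer is different. Among Banach spaces with such a system, which include all reflexive spaces, the first theorem characterizes separability.

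*Keywords:* Infinity cone, recession cone, algebraic closure, Klee envelope, Borel convex set

*2020 Mathematics Subject Classification:* 52A07, 46A55, 54H05, 46B26

## 1. Statement of the problem

In finite dimension, the closure of a convex set is determined by the segments that the set contains, and the recession cone of that closure by its half-lines. To state this precisely, write $[z,x)=\{(1-t)x+tz:0<t\le1\}$, and attach three sets to a non-empty convex subset $C$ of a real vector space $X$:

$$\kappa(C)=\{x\in X:\ [z,x)\subset C\text{ for some }z\in C\},$$
$$\mathcal I(C)=\{d\in X:\ z+\mathbb R_+d\subset C\text{ for some }z\in C\},$$
$$\mathcal R(C)=\{d\in X:\ z+\mathbb R_+d\subset C\text{ for all }z\in C\}.$$

They are the *Klee envelope* (or algebraic closure), the *infinity cone* and the *recession cone* of $C$. The set $C$ is *linearly closed* if $\kappa(C)=C$. All our cones contain the origin. For a closed convex set the two cones are closed and equal, a fact going back to Steinitz [14]. For every non-empty convex set $C\subset\mathbb R^n$,

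$$\kappa(C)=\overline C\qquad\text{and}\qquad\mathcal I(C)=\mathcal R(\overline C).\tag{1}$$

One proves both equalities by taking $z$ in the relative interior of $C$; see [13, Theorem 6.1 and Corollary 8.3.1].

In infinite dimension, (1) fails badly. The operation $\kappa$ need not be idempotent, and its iterates may keep growing transfinitely; see Klee [10, 11], and Díaz Millán and Roshchina [3] for a recent account of the linear closure. As for half-lines, Ernst and Volle [5] determined which convex cones are infinity cones. In finite dimension these are the closed cones, and in denumerable dimension they are the increasing countable unions of linearly closed convex cones. In uncountable dimension they showed, using the Continuum Hypothesis, that every convex cone is an infinity cone.

This last case includes every infinite-dimensional Banach space. However, the sets built in [5] depend on a well-ordered Hamel basis, whereas the convex sets met in analysis and optimization are usually Borel sets or their projections. We therefore study the following problem.

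(Q) *To what extent does (1) hold for Borel convex sets, and which convex cones are infinity cones of such sets?*

There are two evident obstacles to (1). One is the half-space $\{f\ge0\}$ defined by a discontinuous linear functional; in a Banach space this set is not Borel. The other is a non-closed linear subspace, whose affine hull is not closed.

Theorem 2.1 shows that, in separable spaces, it is enough to exclude these two features. Call a separable completely metrizable real topological vector space a *Polish vector space*. Then **both equalities in (1) hold for every analytic convex set with closed affine hull in a Polish vector space.** In particular, such a set is closed as soon as its intersection with every line is closed.

The theorem does not come from a hidden interior point. Consider
$$Q=\{x\in\ell_2:\ x_n\ge0\text{ for all large }n\}.$$
This is a dense, meagre, $F_\sigma$ convex cone which spans $\ell_2$. Given $x\in\ell_2$, choose $y\in\ell_2$ with $y_n>0$ and $x_n/y_n\to0$. Then $x-ty\notin Q$ for all $t>0$, so $Q$ has no algebraic interior point. Nevertheless $y+\mathbb Rx\subset Q$, as (1) predicts.

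The second half of (Q) is answered by Theorem 5.1. In a Polish vector space, a convex cone is the infinity cone of a Borel convex set exactly when it is closed, or is analytic and spans a subspace of infinite codimension. In a Banach space of uncountable density $\mathfrak m$ with a fundamental biorthogonal system, the condition is that the cone be a continuous image of $\mathfrak m^{\mathbb N}$, and the convex set can then be taken $F_\sigma$. These two statements cover all reflexive spaces, and neither uses the Continuum Hypothesis. We do not treat non-separable spaces without a fundamental biorthogonal system.

For an illustration, take the cone $W=\{(0,0)\}\cup(0,\infty)^2$ considered in [5], and let $H$ be an infinite-dimensional Hilbert space. In $\mathbb R^2\times H$, the cone $W\times\{0\}$ is always the infinity cone of a Borel convex set. The cone $W\times H$ is one if and only if $H$ is not separable.

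Section 2 proves (1). Sections 3 and 4 construct convex sets with a prescribed infinity cone, and Section 5 assembles the classification.

## 2. Linear accessibility of the closure

Throughout this section, $X$ is a Polish vector space. A set is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and the class of analytic sets is stable under countable unions, intersections and products, and under continuous images and preimages.

We prove a strong form of (1), in which a single point plays the role of a relative interior point for countably many requirements at once.

**Theorem 2.1.** *Let $C$ be a non-empty analytic convex subset of a Polish vector space, with closed affine hull. Let $A\subset\overline C$ and $D\subset\mathcal R(\overline C)$ be countable. Then the points $z\in C$ such that*
$$[z,x)\subset C\quad\forall x\in A,\qquad z+\mathbb R_+d\subset C\quad\forall d\in D\tag{2}$$
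*are dense in $C$. In particular, $\kappa(C)=\overline C$ and $\mathcal I(C)=\mathcal R(\overline C)$.*

The theorem will follow from a statement about cones. Given a convex cone $P$, write $x\le y$ when $y-x\in P$.

**Proposition 2.2.** *Let $P\subset X$ be an analytic convex cone with $P-P=X$. Let $A_1,A_2,\dots$ be subsets of $X$, each having $0$ in its closure. Then there are $e\in P$ and $a_k\in A_k$ such that $a_k\le e$ for every $k$.*

For a closed cone in a Banach space, this follows from the classical Krein–Šmulian decomposition (see [1, 8]): one majorizes small elements of $A_k$ by small elements of $P$, and sums the series. Summation is also the basis of Jameson's theory of CS-closed sets [7]. It is unavailable here, since a convergent series of elements of $P$ may have its sum outside $P$, as happens for the cone $Q$.

We proceed in two steps. The first is a Baire category argument of the kind used for analytic sets by Christensen [2] and Loy [12]. The second replaces the series by an infinite system of nested equations, a device familiar from automatic continuity theory; compare Dixon and Fremlin [4].

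### 2.1. Analytic sets: basic facts

We use the following results on Polish spaces, all found in [9].

* **(F1)** Analytic sets have the Baire property (21.6).
* **(F2)** If $R\subset X\times X$ is analytic and all its vertical sections are non-empty, then there are a dense $G_\delta$ set $G\subset X$ and a continuous map $p:G\to X$ whose graph lies in $R$. This is the Jankov–von Neumann theorem (18.1), combined with (F1) and 8.38.
* **(F3)** A proper analytic linear subspace of $X$ is meagre, by (F1) and Pettis' theorem (9.9).
* **(F4)** An analytic linear subspace $L$ of finite codimension in $X$ is closed. Indeed, a linear projection with kernel $L$ onto a finite-dimensional complement has analytic graph. It is therefore Borel (14.12), and hence continuous (9.10).

**Lemma 2.3.** *Let $P\subset X$ be an analytic convex cone with $P-P=X$. There are a Polish space $Y$, a continuous open surjection $\pi:Y\to X$ and a continuous map $m:Y\to P$ such that $\pi(y)\le m(y)$ for all $y\in Y$.*

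*Proof of Lemma 2.3.* Apply (F2) to $\{(v,p):p\in P,\ p-v\in P\}$. We get a dense $G_\delta$ set $G$ and a continuous map $p:G\to P$ with $v\le p(v)$. On the Polish space $Y=G\times G$, put
$$\pi(v,w)=v-w,\qquad m(v,w)=p(v)+\bigl(p(w)-w\bigr).$$
Then $m(v,w)\in P$, and $m(v,w)-\pi(v,w)=(p(v)-v)+p(w)\in P$.

Let $O,O'\subset X$ be open and let $h\in O-O'$. The non-empty open set $O\cap(h+O')$ meets the comeagre set $G\cap(h+G)$ at some point $v$, and $h=\pi(v,v-h)$. Hence
$$\pi\bigl((O\cap G)\times(O'\cap G)\bigr)=O-O',$$
so $\pi$ is open and onto. □

### 2.2. The proof of Theorem 2.1

*Proof of Proposition 2.2.* Take $Y$, $\pi$ and $m$ from Lemma 2.3. Fix a complete compatible metric on $Y$ and a point $o\in Y$ with $\pi(o)=0$.

Put $B_k=P\cap(A_k+P)$. We first check that
$$0\in\overline{B_k}.\tag{3}$$
Let $U$ be an open neighbourhood of $0$, and choose $t>0$ with $tm(o)\in U$. The set $O=\{y:tm(y)\in U\}$ is an open neighbourhood of $o$, so $t\pi(O)$ is a neighbourhood of $0$. It thus contains a point $t\pi(y)\in A_k$ with $y\in O$. Then $tm(y)\in U\cap B_k$, which proves (3).

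We shall construct numbers $\varepsilon_k>0$ and vectors $c_k$ for $k\ge1$, and points $y_k\in Y$ for $k\ge0$, such that for all $k\ge1$
$$\varepsilon_1\cdots\varepsilon_{k-1}\,c_k\in B_k,\tag{4}$$
$$\pi(y_{k-1})=\varepsilon_k\,m(y_k)+c_k.\tag{5}$$
The empty product is $1$.

Suppose that $\varepsilon_k$ and $c_k$ have been chosen for $k\le n$. Call $(y_0,\dots,y_n)$ an *$n$-chain* if it satisfies (5) for $1\le k\le n$. Suppose also that we have an $n$-chain $(y^n_0,\dots,y^n_n)$ with $y_n^n=o$. For $n=0$ we take the chain $(o)$.

Let $O_k$ be the open ball with centre $y_k^n$ and radius $2^{-n}$. Define
$$W_0=O_0,\qquad W_k=\{y\in O_k:\ \varepsilon_km(y)+c_k\in\pi(W_{k-1})\}\quad(1\le k\le n).$$
Since $m$ is continuous and $\pi$ is open, induction on $k$ shows that $W_k$ is an open neighbourhood of $y_k^n$. By the definition of these sets, every point of $W_n$ is the last term of an $n$-chain whose $k$-th term lies in $O_k$ for each $k$.

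The set $\pi(W_n)$ is an open neighbourhood of $\pi(o)=0$. Choose $\varepsilon_{n+1}>0$ with $\varepsilon_{n+1}m(o)\in\pi(W_n)$. By (3), we can then choose $c_{n+1}\in(\varepsilon_1\cdots\varepsilon_n)^{-1}B_{n+1}$ such that
$$\varepsilon_{n+1}m(o)+c_{n+1}=\pi(y)\quad\text{for some }y\in W_n.$$
Take an $n$-chain ending at $y$ with its terms in the balls $O_k$, and append $o$. The result is an $(n+1)$-chain $(y_0^{n+1},\dots,y_{n+1}^{n+1})$ ending at $o$, and $y_k^{n+1}$ is within $2^{-n}$ of $y_k^n$ for $k\le n$. This completes the inductive step.

For each $k$, the sequence $(y_k^n)_{n\ge k}$ is Cauchy. Let $y_k\in Y$ be its limit. By continuity of $\pi$ and $m$, these limits satisfy (5) for all $k$.

Since $\pi\le m$, relation (5) gives
$$m(y_{k-1})\ge\varepsilon_km(y_k)+c_k.$$
Both terms on the right belong to $P$, so each of them is majorized by $m(y_{k-1})$. With $e=m(y_0)$ we obtain
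$$e\ \ge\ \varepsilon_1\cdots\varepsilon_{k-1}\,m(y_{k-1})\ \ge\ \varepsilon_1\cdots\varepsilon_{k-1}\,c_k.$$
By (4), the last vector majorizes an element of $A_k$. □

*Proof of Theorem 2.1.* After a translation, the affine hull of $C$ is a closed linear subspace, hence a Polish vector space. We may therefore assume that it equals $X$. Then
$$P=\{t(c,1):\ t\ge0,\ c\in C\}$$
is an analytic convex cone with $P-P=X\times\mathbb R$.

The closure of $P$ contains $(x,1)$ for every $x\in\overline C$. For $d\in D$ and $c\in C$, it therefore contains $n^{-1}(c+nd,1)$ for all $n\ge1$, and hence $(d,0)$. Let $(w_k)_{k\ge1}$ be a sequence in $\overline P$ in which every element of $(A\times\{1\})\cup(D\times\{0\})$ occurs infinitely often.

Each set $A_k=k(P-w_k)$ has $0$ in its closure. Proposition 2.2 provides $e\in P$ and $p_k\in P$ with $k(p_k-w_k)\le e$. Thus $e+kw_k\in P$ for all $k$. By convexity,
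$$e+\mathbb R_+w\subset P\qquad\forall\,w\in(A\times\{1\})\cup(D\times\{0\}).\tag{6}$$

Property (6) is preserved when $e$ is multiplied by a positive number, and when an element of $P$ is added to $e$. Given $c\in C$ and $\eta>0$, write $(c,1)+\eta e$ as a positive multiple of $(z,1)$, with $z\in C$. Then (6) holds with $(z,1)$ in place of $e$. This means that
$$\frac{z+tx}{1+t}\in C\quad\text{and}\quad z+td\in C\qquad(t\ge0,\ x\in A,\ d\in D),$$
which is (2). As $\eta\to0$, the point $z$ tends to $c$. This proves the density statement.

It follows that $\overline C\subset\kappa(C)$ and $\mathcal R(\overline C)\subset\mathcal I(C)$. Conversely, $\kappa(C)\subset\overline C$ is clear, and $\mathcal I(C)\subset\mathcal I(\overline C)=\mathcal R(\overline C)$. □

### 2.3. Convex functions

Theorem 2.1 extends to infinite dimension the familiar computation of the lower semicontinuous hull along a segment [13, Theorem 7.5]. Let $\bar f$ denote the function whose epigraph is the closure of that of $f$.

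**Corollary 2.4.** *Let $X$ be a Polish vector space and let $f:X\to[-\infty,+\infty]$ be convex, with analytic epigraph. Assume that $\operatorname{dom}f=\{f<+\infty\}$ is non-empty and has closed affine hull. Then for every $x\in X$ there is $z\in\operatorname{dom}f$ such that*
$$\bar f(x)=\lim_{t\downarrow0}f\bigl((1-t)x+tz\bigr).$$
*Hence $f$ is lower semicontinuous at $x$ as soon as its restriction to each line through $x$ is lower semicontinuous at $x$.*

*Proof of Corollary 2.4.* For any $z$, the lower limit is at least $\bar f(x)$. So we may assume that $\bar f(x)<+\infty$. The affine hull of the epigraph is the closed set $\operatorname{aff}(\operatorname{dom}f)\times\mathbb R$. Apply Theorem 2.1 to the epigraph and to the points $(x,r)$, with $r>\bar f(x)$ rational. We get a point $(z,\rho)$ of the epigraph such that
$$f\bigl((1-t)x+tz\bigr)\le(1-t)r+t\rho$$
for all these $r$ and all $t\in(0,1]$. The upper limit is therefore at most $\bar f(x)$. □

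For example, let $U$ and $X$ be separable Banach spaces, and let $\Phi:U\times X\to\mathbb R\cup\{+\infty\}$ be convex and Borel. The value function $h(x)=\inf_u\Phi(u,x)$ has the analytic epigraph
$$\bigcap_{n\ge1}\{(x,r):\ \Phi(u,x)<r+1/n\text{ for some }u\}.$$
Suppose that $h(0)$ is finite and that $\operatorname{dom}h$ has closed affine hull. The absence of a duality gap, that is $h(0)=h^{**}(0)$, is equivalent to lower semicontinuity of $h$ at $0$ [16, Section 2.6]. So there is a duality gap if and only if $\lim_{t\downarrow0}h(tz)<h(0)$ for a single direction of perturbation $z$.

## 3. Graded families of half-lines

We turn to the construction of a convex set with a given infinity cone. The strategy comes from Ernst and Volle [5, Section 3]. One translates the rays of the cone so that they form a family *of finite type*: each finite-dimensional part of their convex hull involves only finitely many of them. The following sufficient condition leaves enough freedom to choose the translations continuously.

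**Definition 3.1.** A non-empty family $(z_\alpha,v_\alpha)_{\alpha\in Y}$ of pairs of vectors is *graded* if there are an increasing family of linear subspaces $E_\xi$, indexed by ordinals, and an ordinal $r(\alpha)$ for each $\alpha$, called its *rank*, such that:

a) $v_\alpha\in E_{r(\alpha)}$ and $z_\alpha\in E_{r(\alpha)+1}$;

b) for each $\xi$, the family $(z_\alpha)_{r(\alpha)=\xi}$ is linearly independent modulo $E_\xi$.

For $T=\mathbb R_+$ or $T=[0,1]$, we put
$$C_T=\operatorname{co}\bigcup_{\alpha\in Y}(z_\alpha+Tv_\alpha).$$

**Proposition 3.2.** *Let $(z_\alpha,v_\alpha)_{\alpha\in Y}$ be a graded family in a real vector space, and suppose that $V=\{v_\alpha:\alpha\in Y\}$ is a convex cone. Then $\mathcal I(C_{\mathbb R_+})=V$. Moreover, $C_{[0,1]}$ meets every finite-dimensional subspace in a compact set.*

*Proof of Proposition 3.2.* By a *representation* of $x$ we mean an equality
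$$x=\sum_{\alpha\in S}\lambda_\alpha(z_\alpha+t_\alpha v_\alpha),\qquad S\subset Y\text{ finite},\quad\lambda_\alpha>0,\quad t_\alpha\ge0.\tag{7}$$
The points of $C_T$ are those having a representation with $\sum\lambda_\alpha=1$ and all $t_\alpha\in T$.

We claim that, for every finite-dimensional subspace $F$, only finitely many indices occur in the representations of the points of $F$. We prove this for representations whose ranks are all less than $\gamma$, by induction on the ordinal $\gamma$ and for all $F$ simultaneously.

Suppose that the largest rank in (7) is $\xi<\gamma$. By a) and b), we have $x\in E_{\xi+1}\setminus E_\xi$. If $x\in F$, it follows that $\dim(F\cap E_{\xi+1})>\dim(F\cap E_\xi)$. Thus only finitely many values of $\xi$ are possible. Fix one of them.

Modulo $E_\xi$, the point $x$ equals the sum of the terms $\lambda_\alpha z_\alpha$ of rank $\xi$. The image of $F$ modulo $E_\xi$ is finite-dimensional, so by b) the indices of these terms belong to a finite set $S_\xi$ depending only on $F$ and $\xi$. Removing all terms of rank $\xi$ from (7) leaves a representation, with ranks less than $\xi$, of a point of the finite-dimensional space
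$$F+\operatorname{span}\{z_\alpha,v_\alpha:\alpha\in S_\xi\}.$$
The induction hypothesis applies to this space, and the claim follows.

Let $S$ be the finite set of indices which the claim attaches to $F$. Then $C_{[0,1]}\cap F$ is the intersection of $F$ with the polytope $\operatorname{co}\{z_\alpha,z_\alpha+v_\alpha:\alpha\in S\}$, so it is compact.

Clearly $V\subset\mathcal I(C_{\mathbb R_+})$. Conversely, suppose that $x+\mathbb R_+d\subset C_{\mathbb R_+}$, and take $F=\operatorname{span}\{x,d\}$. For each $n$ we can write $x+nd=p_n+w_n$, where $p_n\in\operatorname{co}\{z_\alpha:\alpha\in S\}$ and $w_n$ lies in the convex cone generated by $\{v_\alpha:\alpha\in S\}$. All these vectors lie in one finite-dimensional space, where $w_n/n\to d$. A finitely generated cone is closed, and this one is contained in $V$. Hence $d\in V$. □

In the separable case a single rank suffices.

**Proposition 3.3.** *Let $V$ be an analytic convex cone in a Polish vector space $X$, and assume that $L=\operatorname{span}V$ has infinite codimension. Then $V$ is the infinity cone of a Borel convex set.*

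*Proof of Proposition 3.3.* The subspace $L=V-V$ is analytic. For $1\le i\le n$, consider the analytic set
$$R_{n,i}=\bigl\{(x_1,\dots,x_n)\in X^n:\ x_i\in L+\operatorname{span}\{x_j:j\ne i\}\bigr\}.$$
Its sections in the variable $x_i$ are proper analytic subspaces, so they are meagre by (F3). By (F1) and the Kuratowski–Ulam theorem [9, 8.41], $R_{n,i}$ is meagre.

Mycielski's theorem [9, 19.1] states that, given countably many meagre relations on a non-empty perfect Polish space, there is a Cantor set whose tuples of distinct points avoid all of them. We obtain a Cantor set $K\subset X$ which is linearly independent modulo $L$.

Let $Y=\mathbb N^{\mathbb N}$. Choose a continuous injection $\alpha\mapsto z_\alpha$ of $Y$ into $K$ and a continuous surjection $\alpha\mapsto v_\alpha$ of $Y$ onto $V$. This family is graded, with $E_0=L$, $E_1=X$ and all ranks equal to $0$. By Proposition 3.2, $\mathcal I(C_{\mathbb R_+})=V$.

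It remains to show that $C_{\mathbb R_+}$ is Borel. Let $B_n\subset X\times Y^n\times\mathbb R^n\times\mathbb R^n$ consist of the points $(x,(\alpha_i),(\lambda_i),(t_i))$ such that the $\alpha_i$ are distinct and
$$\lambda_i>0,\qquad\sum_i\lambda_i=1,\qquad t_i\ge0,\qquad x=\sum_i\lambda_i(z_{\alpha_i}+t_iv_{\alpha_i}).$$
This set is Borel. By independence modulo $L$, the point $x$ determines the pairs $(\alpha_i,\lambda_i)$ up to a permutation. Once these are fixed, $(t_i)$ ranges over a closed subset of $\mathbb R^n$. So every section of $B_n$ over a point of $X$ is $\sigma$-compact.

By the Arsenin–Kunugui theorem [9, 18.18], a Borel set with $\sigma$-compact sections has a Borel projection. The set $C_{\mathbb R_+}$ is the union of the projections of the sets $B_n$, so it is Borel. □

## 4. A construction in non-separable spaces

A *fundamental biorthogonal system* in a Banach space $X$ is a family $(e_j,f_j)_{j\in J}$ in $X\times X^*$ such that $f_i(e_j)=\delta_{ij}$ and the vectors $e_j$ span a dense subspace. If $X$ is infinite-dimensional, the cardinality of $J$ is the density of $X$. Such systems exist in all weakly compactly generated spaces, hence in all reflexive spaces, and also in $\ell_1(\Gamma)$ and in $\ell_\infty$; see [6].

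Give an infinite cardinal $\mathfrak m$ the discrete topology. Following Stone [15], call a non-empty subset of a metric space *$\mathfrak m$-analytic* if it is a continuous image of $\mathfrak m^{\mathbb N}$. Every non-empty Borel subset of a complete metric space of density at most $\mathfrak m$ is $\mathfrak m$-analytic [15].

**Proposition 4.1.** *Let $X$ be a Banach space of uncountable density $\mathfrak m$ with a fundamental biorthogonal system, and let $V\subset X$ be an $\mathfrak m$-analytic convex cone. Then there is a graded family with $\{v_\alpha:\alpha\in Y\}=V$ and $\|z_\alpha\|\le2$, for which $C_{\mathbb R_+}$ and $C_{[0,1]}$ are $F_\sigma$ sets.*

*Proof of Proposition 4.1.* Index the system by the set
$$J=\bigcup_{n\ge0}(\omega_1\times\mathfrak m^n),$$
which has cardinality $\mathfrak m$. We call $s=(\xi,s_1,\dots,s_n)\in J$ a *node* of rank $\xi$ and level $n$. Order the nodes linearly, first by increasing rank, then by *decreasing* level, and then lexicographically. Put
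$$X_s=\overline{\operatorname{span}}\{e_t:t<s\},\qquad E_\xi=\overline{\operatorname{span}}\{e_t:\operatorname{rank}t<\xi\}.$$
Every vector lies in the closed span of countably many $e_t$, so $X=\bigcup_{\xi<\omega_1}E_\xi$.

Since $f_s$ vanishes on $X_s$, we have $e_s\notin X_s$. Riesz's lemma gives a unit vector $u_s\in X_s+\mathbb Re_s$ such that
$$\|cu_s+x\|\ge|c|/2\qquad\forall\,c\in\mathbb R,\ x\in X_s.\tag{8}$$
Note that $u_t\in X_s$ whenever $t<s$. If $s$ has rank $\xi$, then $E_\xi\subset X_s$ and $u_s\in E_{\xi+1}$.

Let $\psi:\mathfrak m^{\mathbb N}\to V$ be a continuous surjection. With $\omega_1$ discrete, the set
$$Y=\{(\xi,a)\in\omega_1\times\mathfrak m^{\mathbb N}:\ \psi(a)\in E_\xi\}$$
is closed. For $\alpha=(\xi,a)\in Y$, let $\alpha|n=(\xi,a_1,\dots,a_n)$, and define
$$r(\alpha)=\xi,\qquad v_\alpha=\psi(a),\qquad z_\alpha=\sum_{n\ge0}2^{-n}u_{\alpha|n}.$$
Both $v_\alpha$ and $z_\alpha$ depend continuously on $\alpha$. The vectors $v_\alpha$ exhaust $V$, we have $\|z_\alpha\|\le2$, and condition a) of Definition 3.1 holds.

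To check b), take a non-trivial linear combination of vectors $z_\alpha$ with distinct indices of rank $\xi$, and expand it as $\sum c_su_s$. Some $c_s$ is non-zero, because the indices have distinct restrictions at all large levels. Only finitely many $c_s$ are non-zero at each level, so there is a largest node $s$ with $c_s\ne0$. The combination lies in $c_su_s+X_s$, which is disjoint from $X_s\supset E_\xi$. The family is therefore graded.

The $F_\sigma$ property rests on the following compactness statement.

**Lemma 4.2.** *Fix $N\in\mathbb N$, $\delta\in(0,1]$ and $\tau>0$. Suppose that the sequence*
$$x^k=\sum_{i=1}^N\lambda_i^k\bigl(z_{\alpha_i^k}+t_i^kv_{\alpha_i^k}\bigr),\qquad\alpha_i^k\in Y,\quad\lambda_i^k\in[\delta,1],\quad t_i^k\in[0,\tau],$$
*converges in $X$. Then, along a subsequence, all the parameters $\alpha_i^k,\lambda_i^k,t_i^k$ converge.*

*Proof of Lemma 4.2.* We use induction on $N$, the empty sum being trivial. Let $\xi_k=\max_ir(\alpha_i^k)$. Passing to a subsequence, we may assume that all the scalars converge and that $I=\{i:r(\alpha_i^k)=\xi_k\}$ does not depend on $k$.

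Suppose that $\xi_k<\xi_l$, and let $s$ be the node of rank $\xi_l$ and level $0$. Then $x^l-x^k\in cu_s+X_s$ with $c\ge\delta$, so $\|x^l-x^k\|\ge\delta/2$ by (8). Since $(x^k)$ is Cauchy, we may assume that $\xi_k=\xi$ is constant.

We next show, by induction on $n$, that the nodes $\alpha_i^k|n$ with $i\in I$ can be made independent of $k$ by passing to a subsequence. This has just been done for $n=0$. Assume that it holds at the levels below $n$. After another extraction, each sequence $s_i^k=\alpha_i^k|n$, $i\in I$, is either constant or one-to-one in $k$. Let $I'$ be the set of $i$ for which it is one-to-one, and suppose that $I'\ne\emptyset$.

Subtract from $x^k$ the terms $\lambda_i^k2^{-p}u_{\alpha_i^k|p}$ with $i\in I$ and $p<n$, and those with $i\in I\setminus I'$ and $p=n$. All these terms converge. What remains is a convergent sequence
$$y^k=2^{-n}\sum_{i\in I'}\lambda_i^ku_{s_i^k}+w^k.$$
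Here $w^k$ is the sum of an element of $E_\xi$ and of terms of rank $\xi$ and level greater than $n$. Thus $w^k\in X_s$ for every node $s$ of rank $\xi$ and level $n$.

For fixed $k$ and all large $l$, the sets $\{s_i^k:i\in I'\}$ and $\{s_i^l:i\in I'\}$ are disjoint. If $s$ is the largest node in their union, then $y^k-y^l\in cu_s+X_s$ with $|c|\ge2^{-n}\delta$. By (8), $\|y^k-y^l\|\ge2^{-n-1}\delta$. This contradicts the convergence of $(y^k)$, so $I'=\emptyset$.

A diagonal subsequence now makes $\alpha_i^k$ converge for each $i\in I$. The limits belong to $Y$, which is closed. By continuity, the terms of $x^k$ indexed by $I$ converge. Subtract them and apply the induction hypothesis on $N$. □

We return to the proof of Proposition 4.1. For an integer $q\ge1$, let $D_q$ be the set of all convex combinations
$$\sum_i\lambda_i(z_{\alpha_i}+t_iv_{\alpha_i}),\qquad\lambda_i\ge1/q,\quad t_i\in T\cap[0,q],$$
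where the $\alpha_i\in Y$ need not be distinct. Such a combination has at most $q$ terms. By Lemma 4.2 and continuity, $D_q$ is closed. Finally, $C_T=\bigcup_qD_q$. □

## 5. The main result

The preceding sections together give the classification announced in Section 1.

**Theorem 5.1.** *Let $V$ be a convex cone in a real topological vector space $X$.*

i) *Suppose that $X$ is a Polish vector space. Then $V$ is the infinity cone of a Borel convex set if and only if either $V$ is closed, or $V$ is analytic and its linear span has infinite codimension in $X$. Analytic convex sets yield the same cones.*

ii) *Suppose that $X$ is a Banach space of uncountable density $\mathfrak m$ with a fundamental biorthogonal system. Then $V$ is the infinity cone of a Borel convex set if and only if $V$ is $\mathfrak m$-analytic, and the set can then be chosen $F_\sigma$. If $\mathfrak m^{\aleph_0}=\mathfrak m$, as for $X=\ell_\infty$, every convex cone satisfies this condition.*

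*Proof of Theorem 5.1.* For a non-empty convex set $C$, the cone $\mathcal I(C)$ is the projection on the second factor of
$$\{(x,d)\in X\times X:\ x+nd\in C\text{ for }n=0,1,2,\dots\}.\tag{9}$$

i) Let $V=\mathcal I(C)$ with $C$ analytic. By (9), $V$ is analytic. Suppose that its span has finite codimension. The analytic subspace $\operatorname{span}(C-C)=\bigcup_nn(C-C)$ contains $V$, so it is closed by (F4). Thus $C$ has closed affine hull, and Theorem 2.1 shows that $V=\mathcal R(\overline C)$ is closed.

Conversely, a closed convex cone is its own infinity cone, and the remaining case is Proposition 3.3.

ii) If $C$ is Borel, then so is the set (9). Its projection $\mathcal I(C)$ is therefore $\mathfrak m$-analytic. The converse follows from Propositions 4.1 and 3.2.

If $\mathfrak m^{\aleph_0}=\mathfrak m$, then $X$ has cardinality $\mathfrak m$. Every non-empty subset of $X$ is then a continuous image of the discrete space $\mathfrak m$, and hence of $\mathfrak m^{\mathbb N}$. □

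The same construction shows that separability cannot be dropped from Theorem 2.1.

**Corollary 5.2.** *Let $X$ be a Banach space with a fundamental biorthogonal system, for instance a reflexive space. The following statements are equivalent:*

i) *$X$ is separable;*

ii) *$\kappa(C)=\overline C$ for every Borel convex set $C$ whose affine hull is $X$;*

iii) *$\mathcal I(C)=\mathcal R(\overline C)$ for every Borel convex set $C$ whose affine hull is $X$;*

iv) *every linearly closed $F_\sigma$ convex set whose affine hull is $X$ is closed.*

*Proof of Corollary 5.2.* By Theorem 2.1, i) implies ii) and iii). Clearly ii) implies iv). It remains to show that iii) and iv) both fail when $X$ is not separable.

Take $f\in X^*\setminus\{0\}$ and $V=\{f>0\}\cup\{0\}$. This cone is Borel, so Theorem 5.1 gives an $F_\sigma$ convex set $C$ with $\mathcal I(C)=V$. Since $V$ spans $X$, the affine hull of $C$ is $X$. Since $V$ is not closed, iii) fails.

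Now apply Proposition 4.1 with $V=X$, and let $C=C_{[0,1]}$. This set is $F_\sigma$, and $C-C=X$ because $C-C$ contains every $v_\alpha$. By Proposition 3.2, $C$ meets every finite-dimensional subspace in a compact set. Hence $C$ is linearly closed and $C\ne X$.

Given $c\in C$ and $x\in X$, choose $\alpha_n$ with $v_{\alpha_n}=n(x-c)$. Then
$$\Bigl(1-\frac1n\Bigr)c+\frac1n\bigl(z_{\alpha_n}+v_{\alpha_n}\bigr)=x+\frac{z_{\alpha_n}-c}{n}$$
belongs to $C$ and tends to $x$, since $\|z_{\alpha_n}\|\le2$. So $C$ is dense, and iv) fails. □
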